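\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfPi}{\mathbf{\Pi}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
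\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximate Concurrent Synchronization \\ in Every Dense Network
  \\ of Contracting Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Concurrent synchronization, the coexistence of several synchronized
  groups in one network, is usually explained by exact or approximate
  symmetries of the wiring. We show that, up to any prescribed error
  $\eps$, dense networks need no symmetry. Consider $n$ contracting
  elements from a compact finite-parameter family, with bounded states
  and Lipschitz inputs and outputs. Connect them in any way such that
  the absolute weights entering each element sum to at most $1$ and no
  weight exceeds $K/n$ in absolute value. The loop gain is
  unrestricted. Then there is a partition into $K^{O(K/\eps^2)}$
  groups such that, after an exponential transient, any two members of
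  a group stay within $\eps$ of each other along every trajectory. If
  the error is measured in mean square over the elements,
  $K^{O(1/\eps^2)}$ groups suffice. Neither bound depends on $n$, and
  for small $\eps$, $K\ge\eps^{-4}$ and large $n$ both are optimal up
  to the constant in the exponent. The results apply to directed
  diffusive networks of dissipative oscillators as soon as the total
  coupling received by each oscillator exceeds its expansion rate, and
  this threshold cannot be lowered in general.
\end{abstract}

\section{Introduction}

Large networks of dynamical elements often split into groups whose
members move together while the groups follow different rhythms. Pham
and Slotine~\cite{PhamSlo} called this regime \emph{concurrent
  synchronization}\footnote{\emph{Cluster synchronization} is now the
  more common name.}. They argued that it should be widespread in the
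brain, pointed to the large fan-out of neurons as a favourable
circumstance, and used contraction theory~\cite{LohSlo,WangSlo} to
give a sufficient condition for global convergence to it.

That condition starts from groups that are \emph{input-equivalent}, so
that the synchronized states form a flow-invariant subspace. Much of
the related theory starts from the same
point~\cite{GolSteTor,RusSlo,Pecora,Schaub,Aminzare}. But
input-equivalence is a set of exact equations among the weights, which
a generic network does not satisfy. Robustness results tolerate small
violations~\cite{PhamSlo,SorPec,Jardon}, and one can look for
approximate symmetries in a given network~\cite{ApproxSym}. This
leaves a basic question. Does a network wired with no regard to
symmetry have synchronized groups at all, and how many are needed?

In this paper we answer the question for networks of contracting
elements with bounded states and Lipschitz inputs and outputs, in
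which the absolute weights entering each element sum to at most $1$.
The only other feature of the wiring that matters is its
\emph{dilution} $K$, which is at most $n/d$ when there are $n$ elements
and no weight exceeds $1/d$ in absolute value. The network itself need
not be contracting, and it may be multistable or chaotic. With
constants $C$ that depend only on the element model, we prove the
following.

\begin{itemize}
\item There is a partition into at most $K^{CK/\eps^2}$ groups such
  that \emph{any} two members of a group approach each other
  exponentially to within $\eps$, and stay there, along every
  trajectory (theorem~\ref{th:uniform}).
\item If the error is measured in mean square over the elements, a
  polynomial number $K^{C/\eps^2}$ of groups is enough
  (theorem~\ref{th:ms}). This extends to randomly thinned networks of
  bounded fan-in (corollary~\ref{co:sparse}).
\item For small $\eps$, $K\ge\eps^{-4}$ and large $n$, both exponents
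  are optimal up to constant factors, already for identical planar
  elements with excitatory connections (theorem~\ref{th:lower}). This
  locates the fan-in above which concurrent synchronization is forced
  (corollary~\ref{co:fanin}).
\item For directed diffusive networks of dissipative oscillators, the
  upper bounds hold when the total coupling received by each
  oscillator exceeds its expansion rate. No spectral or connectivity
  condition is needed, and the threshold is sharp
  (theorem~\ref{th:diff}).
\end{itemize}

The closest work we know is that of Sclosa and Tanzi~\cite{SclTan}.
They transfer a contraction property from a graph limit to large
graphs, such as quasirandom ones, and conclude that all but a small
fraction of the nodes stay approximately synchronized, in one or
several clusters. Here nothing is assumed about a limit, every element
is covered, and the number of groups is determined. Another line of
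work approximates a network by a smaller system, using regularity
partitions~\cite{HorKel} or spectral
truncation~\cite{Thibeault,MasEld}. A reduced system cannot be
expected to track a chaotic trajectory forever. We compare elements
along one and the same trajectory, which is why our estimates hold for
all times.

The proofs borrow from other fields. Replacing a weighted sum by a
short random sample is Maurey's method~\cite{Pisier}, and counting the
objects that share a good sample is the idea of Croot and
Sisask~\cite{CroSis}. Gaussian comparison is used as in learning
theory~\cite{BarMen}. The main new step (lemma~\ref{le:width}) shows
that contraction makes the set of all possible responses of a network
so small that one sample, of size independent of $n$, is good for all
of them.

Section 2 describes the model and the tools. Section 3 proves the two
upper bounds and section 4 shows that they are optimal. Section 5
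applies them to coupled oscillators and to neuronal models.

\section{Basic Tools}

\subsection{Networks of contracting elements}
\label{sec:model}

Norms are Euclidean, and $\B$ is the closed unit ball of $\R^p$. We
study networks of the form
\begin{equation}
  \label{eq:net}
  \dot\bfx_i=\bff(\bfx_i,\bfu_i,\theta_i,\bfs(t)),\qquad
  \bfu_i=\sum_{j=1}^nW_{ij}\bfy_j,\qquad
  \bfy_j=\bfh(\bfx_j,\theta_j)
\end{equation}
Here $\bfx_i$ is the state of element $i$, $\bfu_i$ its input and
$\bfy_i$ its output. The constant parameter $\theta_i$ lies in a
compact set $\Theta\subset[0,1]^q$, and can encode both a cell type
and individual variations. The signal $\bfs(t)\in\B$ is a common
external stimulus. The function $\bff$ is locally Lipschitz. Writing
$\bfa=(\bfu,\theta,\bfs)\in\B\times\Theta\times\B$, we make two
assumptions on the elements.

\begin{description}
\item[(A1) Boundedness.] There is a compact set $X$, of diameter
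  $\Delta$, which is forward invariant for
  $\dot\bfx=\bff(\bfx,\bfu(t),\theta,\bfs(t))$ for all $\theta$ and
  all continuous $\B$-valued signals $\bfu,\bfs$. The function $\bfh$
  takes values in $\B$ and is $\ell$-Lipschitz in $\bfx$.
\item[(A2) Contraction.] There are $\lambda,\gamma>0$ such that, for
  all $\bfx,\bfx'\in X$ and all $\bfa,\bfa'$,
  \begin{align*}
    (\bfx-\bfx')^\top\left(\bff(\bfx,\bfa)-\bff(\bfx',\bfa)\right)
    &\le-\lambda\|\bfx-\bfx'\|^2\\
    \|\bff(\bfx,\bfa)-\bff(\bfx,\bfa')\|&\le\gamma\|\bfa-\bfa'\|
  \end{align*}
\end{description}

For convex $X$, the first inequality holds if the symmetric part of
$\frac{\partial\bff}{\partial\bfx}$ is at most $-\lambda\bfI$.
Contraction in another constant metric reduces to this case by a
linear change of coordinates. Assumption (A2) concerns one element
with its input held fixed, and the loop gain $\gamma\ell/\lambda$ can
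be arbitrarily large.

Fix $\nu\ge\ell\max\|\bff\|$, the maximum being over
$X\times\B\times\Theta\times\B$. A \emph{trajectory} is a solution of
(\ref{eq:net}) that starts in $X^n$ at $t=0$, for any $\nu$-Lipschitz
stimulus. We call $\lambda,\gamma,\ell,\nu,p,q$ the \emph{element
  constants}.

The weights are real numbers of either sign. Let $w_j=\max_i|W_{ij}|$
be the strongest connection leaving element $j$.

\begin{description}
\item[(A3) Dilution at most $K$.] For some $K\ge2$,
  \[
  \sum_j|W_{ij}|\le1\quad\textrm{for all }i,\qquad\qquad
  \sum_jw_j\le K
  \]
\end{description}

The second condition holds if $|W_{ij}|\le K/n$. It also allows a few
leaders or hubs with strong outgoing connections. By (A1) and (A3),
along a trajectory all inputs stay in $\B$, all states stay in $X$,
and all outputs are $\nu$-Lipschitz functions of time.

We use contraction through the standard robustness
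estimate~\cite{LohSlo}. If $\bfx,\bfx'$ are solutions in $X$ driven by
$\bfa(t),\bfa'(t)$, then (A2) bounds the upper right derivative of
$\|\bfx-\bfx'\|$ by $-\lambda\|\bfx-\bfx'\|+\gamma\|\bfa-\bfa'\|$.
Hence
\begin{equation}
  \label{eq:robust}
  \|\bfx(t)-\bfx'(t)\|\le e^{-\lambda t}\|\bfx(0)-\bfx'(0)\|
  +\gamma\int_0^te^{-\lambda(t-\tau)}\|\bfa(\tau)-\bfa'(\tau)\|\,d\tau
\end{equation}

Finally, let $\sP$ be a partition of $\{1,\dots,n\}$ into groups. For
$\bfz=(\bfz_1,\dots,\bfz_n)$, let $\bar\bfz_S$ be the mean of the
$\bfz_i$ over the group $S$, and put
\begin{equation}
  \label{eq:seminorm}
  \|\bfz\|_\sP^2=\frac1n\sum_{S\in\sP}\sum_{i\in S}
  \|\bfz_i-\bar\bfz_S\|^2
  =\frac1n\sum_{S\in\sP}\frac1{2|S|}\sum_{i,i'\in S}
  \|\bfz_i-\bfz_{i'}\|^2
\end{equation}
Thus $\sqrt n\,\|\bfz\|_\sP$ is the distance from $\bfz$ to the
concurrent synchronization subspace of $\sP$. This is a seminorm, and
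refining $\sP$ can only decrease it.

\subsection{Sampling the inputs of an element}
\label{sec:sampling}

Let $\Omega=\{0,\pm1,\dots,\pm n\}$ be a set of signed labels. Any
family $\bfy_1,\dots,\bfy_n$ is extended to $\Omega$ by
$\bfy_{-j}=-\bfy_j$ and $\bfy_0=\zeros$. Define probability measures
$P_i$ and $\mu$ on $\Omega$ by
\[
P_i(\pm j)=\max(\pm W_{ij},0),\qquad\mu(\pm j)=\frac{w_j}{3K}
\qquad(j=1,\dots,n)
\]
with the remaining mass at $0$. Then $\sum_jW_{ij}\bfy_j$ is the
expectation of $\bfy$ under $P_i$.

A \emph{sample} is a tuple $J=(j_1,\dots,j_m)\in\Omega^m$, and we write
$\langle\bfy\rangle_J=\frac1m\sum_l\bfy_{j_l}$. Since $\mu(0)\ge1/3$,
we have $P_i\le3K\mu$ on all of $\Omega$. The product measures
therefore satisfy
\begin{equation}
  \label{eq:dom}
  P_i^m\le(3K)^m\mu^m\qquad\textrm{for all }i
\end{equation}
This inequality will force many elements to share a sample.

\subsection{Probabilistic inequalities}

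We use three classical results (see e.g.~\cite{LedTal,Wainwright}).
Below, $g_1,g_2,\dots$ are standard Gaussian variables, independent of
each other and of everything else.

\begin{itemize}
\item \emph{Hoeffding.} If $Z$ is a sum of $L$ independent variables,
  each lying in an interval of length $b$, then
  $\E e^{t(Z-\E Z)}\le e^{t^2Lb^2/8}$ for real $t$, and
  $\Pr(Z\ge\E Z+t)\le e^{-2t^2/(Lb^2)}$ for $t>0$.
\item \emph{Sudakov--Fernique.} If two centered Gaussian processes on a
  countable set satisfy $\E(Z_H-Z_{H'})^2\le\E(Y_H-Y_{H'})^2$ for all
  $H,H'$, then $\E\sup Z_H\le\E\sup Y_H$.
\item \emph{Symmetrization.} Let $j_1,\dots,j_m$ be independent and
  identically distributed, and let $F$ range over a countable,
  uniformly bounded class of real functions. Put
  $A_F=\frac1m\sum_lF(j_l)-\E F(j_1)$. Then, for either sign,
  \[
  \E\sup_F(\pm A_F)\le\frac{\sqrt{2\pi}}m\,\E\sup_F\sum_lg_lF(j_l)
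  \]
\end{itemize}

\section{Main discussion}

\subsection{Concurrent synchronization of all the elements}
\label{sec:uniform}

\begin{theorem}[Uniform concurrent synchronization]
  \label{th:uniform}
  Consider a network (\ref{eq:net}) satisfying (A1)--(A3), and let
  $0<\eps\le1$. There is a partition of the elements into at most
  \[
  K^{CK/\eps^2}
  \]
  groups such that, for every trajectory, all $i,i'$ in the same group
  and all $t\ge0$,
  \begin{equation}
    \label{eq:uniform}
    \|\bfx_i(t)-\bfx_{i'}(t)\|\le
    \eps+\Delta(1+2\gamma\ell t)e^{-\lambda t}
  \end{equation}
  The constant $C$ depends only on the element constants.
\end{theorem}

One cannot prove this by grouping similar rows of $\bfW$. If the
weights are independent and equal to $\pm1/n$, for instance, then with
high probability any two rows are at $\ell^1$ distance about $1$, and
some output vector gives them very different inputs. We have to use
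the fact that the outputs are themselves responses of contracting
elements. We do so by opening the feedback loop, in the spirit of the
virtual systems of~\cite{WangSlo,PhamSlo}.

Fix $T>0$ and $\bfx_*\in X$. A \emph{history} is a family
$H=(\bfs^H,\bfy_1^H,\dots,\bfy_n^H)$ of $\nu$-Lipschitz functions from
$[0,T]$ to $\B$. It need not come from a trajectory. Let
$\bfu_j^H=\sum_kW_{jk}\bfy_k^H$, solve
\[
\dot\bfz_j=\bff(\bfz_j,\bfu_j^H(\tau),\theta_j,\bfs^H(\tau)),\qquad
\bfz_j(0)=\bfx_*
\]
and call $\Phi_j(H)=\bfh(\bfz_j(T),\theta_j)\in\B$ the \emph{response}
of element $j$ to $H$. Put $\rho(\tau)=e^{-\lambda(T-\tau)/2}$. By
(\ref{eq:robust}) and the Cauchy--Schwarz inequality,
\begin{equation}
  \label{eq:lip}
  \|\Phi_j(H)-\Phi_j(H')\|^2\le\frac{\gamma^2\ell^2}\lambda
  \int_0^T\rho^2\left(\|\bfu_j^H-\bfu_j^{H'}\|^2
    +\|\bfs^H-\bfs^{H'}\|^2\right)d\tau
\end{equation}
The set $\sH$ of histories is compact in the uniform norm and the
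$\Phi_j$ are continuous. All suprema over $\sH$ can thus be taken over
a countable dense subset.

\begin{lemma}[Gaussian width of the responses]
  \label{le:width}
  Fix a coordinate of $\R^p$, and let $\phi_j$ be that coordinate of
  $\Phi_j$. For every sample $(j_1,\dots,j_m)\in\Omega^m$,
  \[
  \E\sup_{H\in\sH}\sum_{l=1}^mg_l\phi_{j_l}(H)\le C_1\sqrt{Km},\qquad
  C_1=6\sqrt p\,\frac{\gamma\ell}\lambda\left(1+\frac\nu\lambda\right)
  \]
\end{lemma}

\textbf{Proof :} Zero labels contribute nothing, and signs can be
absorbed into the $g_l$, so we may assume that all labels are
positive. Let $Z_H=\sum_lg_l\phi_{j_l}(H)$. Take independent standard
Brownian motions $\bfb_l,\bfb_l'$ in $\R^p$, and define a second
centered Gaussian process
\[
Y_H=\frac{\gamma\ell}{\sqrt\lambda}\sum_{l=1}^m\left(
  \int_0^T\rho\,\bfu_{j_l}^H\cdot d\bfb_l+
  \int_0^T\rho\,\bfs^H\cdot d\bfb_l'\right)
\]
By (\ref{eq:lip}), $\E(Z_H-Z_{H'})^2\le\E(Y_H-Y_{H'})^2$. By the
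Sudakov--Fernique inequality it is enough to bound $\E\sup Y_H$.

Regroup the terms of $Y_H$ according to the element that sends the
signal. With $\bfc_0=\sum_l\bfb_l'$ and $\bfc_k=\sum_lW_{j_lk}\bfb_l$,
\[
Y_H=\frac{\gamma\ell}{\sqrt\lambda}\left(
  \int_0^T\rho\,\bfs^H\cdot d\bfc_0+
  \sum_{k=1}^n\int_0^T\rho\,\bfy_k^H\cdot d\bfc_k\right)
\]
Each $\bfc_k$ is distributed as $\sigma_k$ times a standard Brownian
motion, where $\sigma_0^2=m$ and
$\sigma_k^2=\sum_lW_{j_lk}^2\le w_k\sum_l|W_{j_lk}|$ for $k\ge1$. By
Cauchy--Schwarz and (A3),
\begin{equation}
  \label{eq:sigma}
  \sum_{k=0}^n\sigma_k\le\sqrt m+\Big(\sum_kw_k\Big)^{1/2}
  \Big(\sum_{l,k}|W_{j_lk}|\Big)^{1/2}\le2\sqrt{Km}
\end{equation}

For any $\nu$-Lipschitz $\bfy:[0,T]\to\B$, integration by parts gives
\[
\int_0^T\rho\,\bfy\cdot d\bfc_k=\rho(0)\,\bfy(0)\cdot\bfc_k(T)+
\int_0^T\frac{d(\rho\bfy)}{d\tau}\cdot
\left(\bfc_k(T)-\bfc_k(\tau)\right)d\tau
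\]
Here $\|\frac{d(\rho\bfy)}{d\tau}\|\le(\nu+\frac\lambda2)\rho$ almost
everywhere, and
$\E\|\bfc_k(T)-\bfc_k(\tau)\|\le\sigma_k\sqrt{p(T-\tau)}$. Therefore
\begin{align*}
  \E\sup_\bfy\int_0^T\rho\,\bfy\cdot d\bfc_k
  &\le\sigma_k\sqrt p\left(\sqrt Te^{-\lambda T/2}+
    \Big(\nu+\frac\lambda2\Big)
    \int_0^\infty\sqrt r\,e^{-\lambda r/2}dr\right)\\
  &\le3\sigma_k\sqrt{\frac p\lambda}\left(1+\frac\nu\lambda\right)
\end{align*}
since $\sqrt Te^{-\lambda T/2}\le\lambda^{-1/2}$ and the last integral
equals $\sqrt{2\pi}\,\lambda^{-3/2}$. Summing over $k$ and using
(\ref{eq:sigma}) gives the result.\ $\Box$

\medskip

\textbf{Proof of theorem~\ref{th:uniform} :} Set
\[
\delta=\frac{\lambda\eps}{3\gamma},\qquad C_2=p(1+6C_1),\qquad
m=\left\lceil\frac{64C_2^2K}{\delta^2}\right\rceil
\]
and choose $T$ so that $2\ell\Delta e^{-\lambda T}\le\delta$. Let
$\Psi_i(H)=\sum_jW_{ij}\Phi_j(H)$.

\emph{Step 1 : one sample serves for all histories.} Fix $i$ and draw
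$J$ from $P_i^m$. Let $A_H$ be one coordinate of
$\langle\Phi(H)\rangle_J-\Psi_i(H)$. It has mean $0$ and variance at
most $1/m$. For any fixed history $H_0$,
\[
\sup_H|A_H|\le|A_{H_0}|+\sup_HA_H+\sup_H(-A_H)
\]
By symmetrization and lemma~\ref{le:width}, the expectation of the
right-hand side is at most $m^{-1/2}+2\sqrt{2\pi}\,C_1\sqrt{K/m}$.
Adding over the $p$ coordinates,
\[
\E\sup_H\|\langle\Phi(H)\rangle_J-\Psi_i(H)\|\le C_2\sqrt{K/m}
\le\delta/8
\]
Let $G_i\subset\Omega^m$ be the set of samples for which this supremum
is at most $\delta/4$. Markov's inequality gives $P_i^m(G_i)\ge1/2$.

\emph{Step 2 : many elements share a sample.} By (\ref{eq:dom}),
$\mu^m(G_i)\ge\frac12(3K)^{-m}$ for every $i$. Choose a maximal set of
elements, called centers, whose sets $G_i$ are pairwise disjoint.
There are at most $2(3K)^m$ centers. By maximality, each $i$ can be
assigned to a center $c$ with $G_i\cap G_c\neq\emptyset$. A sample in
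this intersection shows that $\|\Psi_i(H)-\Psi_c(H)\|\le\delta/2$ for
all $H$.

Cut $[0,1]^q$ into $\lceil\sqrt q/\delta\rceil^q$ cubes of diameter at
most $\delta$. Put two elements in the same group if they have the
same center and their parameters lie in the same cube. The number of
groups is at most
$2(3K)^m\lceil\sqrt q/\delta\rceil^q\le K^{CK/\eps^2}$. For $i,i'$ in
one group,
\begin{equation}
  \label{eq:close}
  \sup_H\|\Psi_i(H)-\Psi_{i'}(H)\|\le\delta,\qquad
  \|\theta_i-\theta_{i'}\|\le\delta
\end{equation}

\emph{Step 3 : closing the loop.} Take a trajectory and a time $t$.
Extend the outputs and the stimulus to negative times by their values
at $0$, and let $H_t$ be the history that they form on $[t-T,t]$.
During the last $\min(t,T)$ units of time, $\bfx_j$ and the virtual
state $\bfz_j$ obey the same equation. By (\ref{eq:robust}),
\[
\|\bfy_j(t)-\Phi_j(H_t)\|\le\ell\Delta e^{-\lambda\min(t,T)}
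\le\ell\Delta e^{-\lambda t}+\delta/2
\]
By (A3), the same bound holds for $\|\bfu_i(t)-\Psi_i(H_t)\|$.
Together with (\ref{eq:close}), this gives, for $i,i'$ in one group,
\[
\|\bfu_i(t)-\bfu_{i'}(t)\|+\|\theta_i-\theta_{i'}\|\le
3\delta+2\ell\Delta e^{-\lambda t}
\]
Applying (\ref{eq:robust}) to $\bfx_i$ and $\bfx_{i'}$ now yields
(\ref{eq:uniform}).\ $\Box$

\medskip

{\bf Remarks}
\begin{itemize}
\item \emph{One partition for all regimes.} The groups depend on
  neither the initial condition nor the stimulus. If the network has
  many attractors, the same groups are approximately synchronized on
  all of them.
\item \emph{Two synapses.} The proof follows a signal through two
  successive connections. A linear and static counterpart is the
  observation of Lov\'asz and Szegedy~\cite{LovSze} that the vertices
  of a dense graph are best compared through the square of its
  adjacency matrix. Lemma~\ref{le:width} allows a nonlinear dynamical
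  element between the two connections.
\end{itemize}

\subsection{Concurrent synchronization in mean square}
\label{sec:ms}

If the error is averaged over the elements, the number of groups
becomes polynomial in $K$.

\begin{theorem}[Mean-square concurrent synchronization]
  \label{th:ms}
  Consider a network (\ref{eq:net}) satisfying (A1)--(A3), and let
  $0<\eps\le1$. There is a partition $\sP$ into at most $K^{C/\eps^2}$
  groups such that, for every trajectory and all $t\ge0$,
  \begin{equation}
    \label{eq:ms}
    \|\bfx(t)\|_\sP\le\eps+\Delta e^{-\lambda t}
  \end{equation}
  The constant $C$ depends only on $\gamma/\lambda$, $p$ and $q$. The
  partition depends only on these numbers and on $\eps$, $K$, $\bfW$
  and the $\theta_i$.
\end{theorem}

This time the groups can be found from the wiring. The next lemma says
that every network is nearly input-equivalent in mean square. It is
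related to the weak regularity lemmas of~\cite{FriKan,OveTre}. Those
express $\bfW$ through $O(K/\delta^2)$ cut matrices, which in general
generate a partition of size exponential in $K$.

\begin{lemma}[Approximate input-equivalence]
  \label{le:reg}
  Let $\bfW$ satisfy (A3) and let $0<\delta\le1$. There is a partition
  $\sP$ into at most $K^{C_0/\delta^2}$ groups, with $C_0$ an absolute
  constant, such that $\|\bfW\bfy\|_\sP\le\delta$ for all
  $\bfy\in[-1,1]^n$.
\end{lemma}

\textbf{Proof :} Write $|\bfz|_n=\|\bfz\|/\sqrt n$, so that
$\|\bfz\|_\sP\le|\bfz|_n$. Let $\kappa=\delta/6$ and
$m=\lceil12/\delta^2\rceil$.

\emph{Step 1 : a finite set of test vectors.} Factor $\bfW=\bfA\bfD$,
with $\bfD=\mathrm{diag}(\sqrt{w_j})$ and $A_{ij}=W_{ij}/\sqrt{w_j}$
(zero if $w_j=0$). Then $\sum A_{ij}^2\le\sum|W_{ij}|\le n$, and
$\|\bfD\bfy\|\le\sqrt K$ for $\bfy\in[-1,1]^n$. Let $\bfPi$ project
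orthogonally on the left singular vectors of $\bfA$ whose singular
values exceed $\kappa\sqrt{n/K}$. Its rank is at most $K/\kappa^2$,
and
\[
|(\bfI-\bfPi)\bfW\bfy|_n\le\kappa,\qquad|\bfPi\bfW\bfy|_n\le1
\]
Choose a maximal set $\sN\subset[-1,1]^n$ whose images under
$\bfPi\bfW$ are more than $\kappa$ apart in the norm $|\cdot|_n$.
Comparing volumes gives $|\sN|\le(3/\kappa)^{K/\kappa^2}$. For each
$\bfy\in[-1,1]^n$ there is $\bfy'\in\sN$ with
$|\bfW\bfy-\bfW\bfy'|_n\le3\kappa=\delta/2$. It therefore suffices to
obtain $\|\bfW\bfy\|_\sP\le\delta/2$ for $\bfy\in\sN$.

\emph{Step 2 : a random partition.} Let
\[
L=\lceil32m^2(1+\ln|\sN|)\rceil,\qquad R=\lceil(3K)^m\ln m\rceil
\]
so that $L(R+1)\le K^{C_0/\delta^2}$. If $n\le L$, use singletons.
Otherwise split the elements into $L$ batches of size at most $2n/L$.

We use rejection sampling from a shared list, as in~\cite{Harsha}.
Independently for each batch, draw a list of $R$ independent samples
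from $\mu^m$. Element $i$ reads the list of its batch, accepts each
sample $J$ with probability $P_i^m(J)/((3K)^m\mu^m(J))$ using
independent coins, and stops at the first acceptance. By
(\ref{eq:dom}) this ratio is at most $1$. Each trial succeeds with
probability $(3K)^{-m}$, so all $R$ trials fail with probability at
most $1/m$. Conditionally on success, the accepted sample has law
$P_i^m$.

Put two elements of a batch in the same group if they stop at the same
position, or if both fail. There are at most $L(R+1)$ groups.

\emph{Step 3 : the error.} Fix $\bfy\in\sN$. Let
$\hat u_i=\langle\bfy\rangle_J$ if $i$ accepts $J$, and $\hat u_i=0$
if it fails. Since $\hat u_i$ is constant on each group,
\[
\|\bfW\bfy\|_\sP^2\le Z:=\frac1n\sum_i
\left((\bfW\bfy)_i-\hat u_i\right)^2
\]
The sampling variance is at most $1/m$ and a failure costs at most
$1$, so $\E Z\le2/m$. The contributions of the $L$ batches to $Z$ are
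independent and lie in $[0,8/L]$. By Hoeffding's inequality,
\[
\Pr(Z\ge3/m)\le e^{-L/(32m^2)}<1/|\sN|
\]
Hence some outcome has $Z<3/m\le\delta^2/4$ for all
$\bfy\in\sN$.\ $\Box$

\medskip

\textbf{Proof of theorem~\ref{th:ms} :} Let
$\delta=\min\big(1,\frac{\lambda\eps}{\gamma(1+\sqrt p)}\big)$. Refine
the partition of lemma~\ref{le:reg} by parameter cubes of diameter at
most $\delta$, as before, and call the result $\sP$. Then
$\|\theta\|_\sP\le\delta$. Applying the lemma to each coordinate of
the outputs gives $\|\bfu(t)\|_\sP\le\sqrt p\,\delta$ for all $t$.

Now apply (\ref{eq:robust}) to each pair within a group. The second
formula in (\ref{eq:seminorm}) and Minkowski's inequality give
\begin{equation}
  \label{eq:mink}
  \|\bfx(t)\|_\sP\le\Delta e^{-\lambda t}+\gamma\int_0^t
  e^{-\lambda(t-\tau)}\left(\|\bfu(\tau)\|_\sP+\|\theta\|_\sP\right)
  d\tau
\end{equation}
and (\ref{eq:ms}) follows.\ $\Box$

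\subsection{Randomly thinned networks}

A neuron contacts only a few of the cells within its reach. To model
this, let $\bfW$ describe the potential connections. Each element $i$
independently draws a sample $J_i$ of $d$ labels from $P_i^d$, and
receives the input $\langle\bfy\rangle_{J_i}$. This defines a matrix
$\bfW'$ with at most $d$ nonzero entries per row and absolute row sums
at most $1$. Its dilution can be of order $n$.

\begin{coro}
  \label{co:sparse}
  Let $\sP$ be the partition constructed for $\bfW$ in
  theorem~\ref{th:ms}. With probability at least $1-e^{-n}$, every
  trajectory of the thinned network satisfies, for all $t\ge0$,
  \[
  \|\bfx(t)\|_\sP\le\eps+\frac{3\gamma}\lambda\sqrt{\frac pd}
  +\Delta e^{-\lambda t}
  \]
\end{coro}

\textbf{Proof :} Fix $\bfy\in\{\pm1\}^n$. The variables
$Z_i=((\bfW'-\bfW)\bfy)_i$ are independent, and
$\E e^{tZ_i}\le e^{t^2/(2d)}$ by Hoeffding's inequality. Taking
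$t=g_1\sqrt{d/2}$ and averaging over $g_1$ gives
$\E e^{dZ_i^2/4}\le\sqrt2$. Thus $\frac1n\sum Z_i^2>9/d$ has
probability at most $2^{n/2}e^{-9n/4}$. By a union bound over the
$2^n$ vertices of the cube and by convexity, with probability at least
$1-e^{-n}$ we have $|(\bfW'-\bfW)\bfy|_n\le3/\sqrt d$ for all
$\bfy\in[-1,1]^n$. This adds at most $3\sqrt{p/d}$ to the bound on
$\|\bfu\|_\sP$ in (\ref{eq:mink}).\ $\Box$

\section{Optimality of the number of groups}
\label{sec:lower}

We now show that neither exponent can be improved by more than a
constant factor. We use identical planar elements, written in complex
notation, and no stimulus :
\begin{equation}
  \label{eq:planar}
  \dot z_i=-z_i+3\sum_jW_{ij}h(z_j),\qquad
  h(z)=\frac z{\max(1,|z|)}
\end{equation}
They satisfy (A1) and (A2) with $X=\{|z|\le3\}$, $\lambda=\ell=1$ and
$\gamma=3$.

\begin{theorem}[Lower bounds]
  \label{th:lower}
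  There is an absolute constant $c>0$ with the following property. Let
  $0<\eps\le c$, $K\ge\eps^{-4}$ and $n\ge K^2$. For each of the two
  statements below, there is a network (\ref{eq:planar}) of $n$
  elements, with $0\le W_{ij}\le K/n$ and row sums equal to $1$, and a
  trajectory for which the statement holds.
  \begin{enumerate}
  \item[(a)] There are at least $\min(n/2,K^{cK/\eps^2})$ elements,
    any two of which satisfy
    $\limsup_{t\to\infty}|z_i(t)-z_{i'}(t)|>\eps$.
  \item[(b)] Every partition $\sP$ with
    $\limsup_{t\to\infty}\|\bfz(t)\|_\sP\le\eps$ has at least
    $\min(n/8,K^{c/\eps^2})$ groups.
  \end{enumerate}
\end{theorem}

The lower bounds thus hold even if the partition is chosen after the
trajectory is known.

\subsection{Building blocks}

\emph{Rhythms.} Given $\omega\in(0,1]$, let $\beta=\omega/(1+\omega)$.
Take four elements indexed by $k$ modulo $4$, where $k$ receives
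weight $1-\beta$ from itself and $\beta$ from $k+1$. Substitution shows
that $z_k=3(1-\beta)\,\ii^ke^{\ii\omega t}$ is a solution, since
$3(1-\beta)\ge1$ and $(1+\ii\omega)(1-\beta)=1-\beta+\ii\beta$.
Element $0$ then emits the \emph{rhythm} $e^{\ii\omega t}$. A single
element with self-weight $1$, at rest at $z=3$, emits the constant $1$.

\emph{Core and readouts.} Our networks consist of a \emph{core} of
$n_0$ elements, and of \emph{readouts}, which receive from the core
and send nothing. Suppose that the weights leaving core element $a$,
including those to readouts, are at most $\hat w_a>0$, and that
\begin{equation}
  \label{eq:core}
  \sum_a\hat w_a\le K/4,\qquad n_0\le n/4
\end{equation}
Replace $a$ by $\lceil\hat w_an/K\rceil$ copies that receive the same
inputs, and divide each weight leaving $a$ equally among them. All
weights become at most $K/n$, row sums are unchanged, and every
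solution lifts to one in which the copies coincide. The enlarged core
has at most $n/2$ elements. The other $n_1\ge n/2$ elements are
readouts. It is therefore enough to describe a core satisfying
(\ref{eq:core}).

\emph{Codes.} There is a set of at least $(Q/4)^{M/2}$ words in
$\{1,\dots,Q\}^M$, any two of which differ in at least $M/2$
positions. This is the greedy argument of Gilbert and Varshamov : each
chosen word excludes at most $2^MQ^{M/2}$ of the $Q^M$ words.

\subsection{Conjunctions of rhythms}

\textbf{Proof of theorem~\ref{th:lower}(a) :} Let
\[
D=\lfloor1/(4\eps^2)\rfloor,\qquad Q=\lfloor K/(40D)\rfloor,\qquad
r=DQ
\]
Since $K/(40D)\ge\sqrt K/10$, for $c$ small enough we have
$Q/4\ge K^{1/4}$, $r\ge K/80$ and $D\ge1/(8\eps^2)$.

The core contains a constant source and $2r$ rhythms
$\xi_1,\dots,\xi_r,\zeta_1,\dots,\zeta_r$. Their frequencies are
rationally independent and at most $\omega_0=1/(240\sqrt D)$. The core
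also contains $r^2$ elements $(a,b)$, each receiving weight $1/3$ from
$\xi_a$, from $\zeta_b$ and from the constant source :
\[
\dot z_{ab}=-z_{ab}+\xi_a+\zeta_b+1
\]
A readout is specified by a set $E$ of $Dr$ pairs $(a,b)$, and receives
weight $1/(Dr)$ from each of them. We may take
$\sum\hat w_a=8r+1+r/D\le10r$, and $n_0\le10r^2$, so (\ref{eq:core})
holds.

If $\varphi$ is $\kappa$-Lipschitz and $\dot z=-z+\varphi(t)$ with
$z(0)=\varphi(0)$, then $|\dot z|=|z-\varphi|\le\kappa$ at all times.
Start the elements $(a,b)$ and the readouts in this way. Using
$\kappa=2\omega_0$ for the former and $\kappa=6\omega_0$ for the
latter, we find that readout $E$ stays within $12\omega_0$ of
\[
F_E(\xi,\zeta)=\frac3{Dr}\sum_{(a,b)\in E}h(\xi_a+\zeta_b+1)
\]

Let $A,B\subset\{1,\dots,r\}$. Consider the point where $\xi_a=-1$ on
$A$, $\zeta_b=-1$ on $B$, and all other rhythms equal $1$. There
$h(\xi_a+\zeta_b+1)$ is $-1$ on $A\times B$ and $1$ elsewhere. By
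Kronecker's theorem, the rhythms come arbitrarily close to this point
at arbitrarily late times. Hence, if $\Gamma$ is the difference of the
indicator matrices of $E$ and $E'$,
\begin{equation}
  \label{eq:cut}
  \limsup_{t\to\infty}|z_E-z_{E'}|\ge\frac6{Dr}\max_{A,B}
  \Big|\sum_{A\times B}\Gamma_{ab}\Big|-24\omega_0
\end{equation}

We now choose the sets $E$. Split the $r$ columns into $D$ intervals of
length $Q$. A word in $\{1,\dots,Q\}^{Dr}$ selects one column from each
interval in each row, and so defines a set $E$. Take a code of at
least $(Q/4)^{Dr/2}\ge K^{cK/\eps^2}$ such words. For two distinct
codewords, $\Gamma$ has entries in $\{0,\pm1\}$, with $k_a\le2D$
nonzero entries in row $a$ and $\sum_ak_a\ge Dr$.

A sum $S$ of $k\ge1$ independent random signs satisfies
$\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\sqrt{k/3}$, by H\"older's
inequality. Choose column signs $\tau_b$ at random, and then the best
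row signs $\sigma_a$. This shows that for some signs
\[
\sum_{a,b}\sigma_a\Gamma_{ab}\tau_b\ge\sum_a\sqrt{k_a/3}
\ge\sum_a\frac{k_a}{\sqrt{6D}}\ge\frac{Dr}{\sqrt{6D}}
\]
The signs cut the matrix into four rectangles, so the maximum in
(\ref{eq:cut}) is at least $Dr/(4\sqrt{6D})$. Therefore
\[
\limsup_{t\to\infty}|z_E-z_{E'}|\ge
\left(\frac{\sqrt6}4-\frac1{10}\right)\frac1{\sqrt D}
>\frac1{2\sqrt D}\ge\eps
\]
It remains to give distinct codewords to as many of the $n_1$ readouts
as possible, and arbitrary codewords to the others.\ $\Box$

\subsection{Mixtures of rhythms}

\textbf{Proof of theorem~\ref{th:lower}(b) :} Let
$M=\lfloor1/(2\eps^2)\rfloor$ and $Q=\lfloor K/(16M)\rfloor$. Again
$Q/4\ge K^{1/4}$ for $c$ small enough. The core consists of $MQ$
rhythms with distinct frequencies $\omega_{l,a}\in(0,1]$, where
$1\le l\le M$ and $1\le a\le Q$. It satisfies (\ref{eq:core}) with
$\hat w_a=1$.

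Take a code of $N_0\ge(Q/4)^{M/2}\ge4K^{c/\eps^2}$ words of length
$M$. Distribute the words evenly among the readouts, so that each is
used at most $\bar m=\lceil n_1/N_0\rceil$ times. The readout with word
$(a_1,\dots,a_M)$ receives weight $1/M$ from each rhythm $(l,a_l)$, and
we let it follow the solution
\[
z(t)=\frac3M\sum_{l=1}^M
\frac{e^{\ii\omega_{l,a_l}t}}{1+\ii\omega_{l,a_l}}
\]
For two readouts with different words, $z-z'$ contains at least $M$
distinct frequencies, each with squared amplitude at least
$9/(2M^2)$. The time average of $|z-z'|^2$ is thus at least $9/(2M)$.

Let $\sP$ have $N\le\frac14\min(N_0,n_1)$ groups, so that
$N\bar m\le n_1/2$. Removing the core elements from a group can only
decrease its sum of squared deviations from the mean. A group with $k$
readouts contains at least $k(k-\bar m)$ ordered pairs with different
words. By (\ref{eq:seminorm}), the time average of $\|\bfz\|_\sP^2$ is
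at least
\[
\frac1n\cdot\frac9{4M}\,(n_1-N\bar m)\ge\frac9{16M}>\eps^2
\]
So a partition as in the statement has more than
$\frac14\min(N_0,n_1)\ge\min(K^{c/\eps^2},n/8)$ groups.\ $\Box$

\subsection{The critical fan-in}

Say that a network has \emph{fan-in $d$} if its absolute row sums are
at most $1$ and $|W_{ij}|\le1/d$ for all $i,j$.

\begin{coro}
  \label{co:fanin}
  There are absolute constants $c',C'>0$ such that the following holds
  for networks (\ref{eq:planar}) of fan-in $d$, for each small enough
  $\eps$ and all $n$ large enough in terms of $\eps$. Let
  $d_*=n\ln\ln n/(\eps^2\ln n)$.
  \begin{enumerate}
  \item[(a)] If $d\ge C'd_*$, every network satisfies
    (\ref{eq:uniform}) with at most $\sqrt n$ groups. If $d\le c'd_*$,
    some networks need $n/2$ groups.
  \item[(b)] If $d\ge n^{1-c'\eps^2}$, every network satisfies
    (\ref{eq:ms}) with at most $\sqrt n$ groups. If
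    $d\le n^{1-C'\eps^2}$, some networks need $n/8$ groups.
  \end{enumerate}
\end{coro}

\textbf{Proof :} For (a) take $K=A\eps^2\ln n/\ln\ln n$, so that
$K\ln K\sim A\eps^2\ln n$. For (b) take $K=n^{A\eps^2}$. With $A$ a
small constant, theorems~\ref{th:uniform} and~\ref{th:ms} give the
first claims for $d\ge n/K$. With $A$ a large constant,
theorem~\ref{th:lower} gives the second claims for $d\le n/K$.\ $\Box$

\section{Examples}

\subsection{Directed diffusive networks}
\label{sec:diffusive}

An oscillator is not contracting, but it can become so when the
damping part of its couplings is counted with it, as observed
in~\cite[section 4.2.4]{PhamSlo}. Consider
\begin{equation}
  \label{eq:diff}
  \dot\bfx_i=\bfg(\bfx_i)+\sum_jk_{ij}(\bfx_j-\bfx_i),\qquad
  k_{ij}\ge0
\end{equation}
Assume that $\bfg$ is smooth, that the symmetric part of its Jacobian
is at most $\alpha\bfI$ for some $\alpha>0$, and that $\bfg$ is
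dissipative : $\bfx^\top\bfg(\bfx)<0$ whenever $\|\bfx\|\ge R$.

The condition of~\cite{PhamSlo} for complete synchronization is
$\lambda_{\min}(\bfV\bfL\bfV^\top)>\alpha$, where $\bfL$ is the
Laplacian and $\bfV$ projects off the diagonal. It fails whenever the
graph has a narrow enough bottleneck. For approximate concurrent
synchronization it can be replaced by a condition on the degrees
$k_i=\sum_jk_{ij}$.

\begin{theorem}[Coupling threshold]
  \label{th:diff}
  \begin{enumerate}
  \item[(a)] Suppose that $\alpha<k_-\le k_i\le k_+$ for all $i$, and
    that the matrix $(k_{ij}/k_i)$ has dilution at most $K$. Then
    every solution of (\ref{eq:diff}) enters the set
    $\{\max_i\|\bfx_i\|\le R\}$ in finite time, and from then on the
    conclusions of theorems~\ref{th:uniform} and~\ref{th:ms} hold,
    with constants depending only on $\bfg,\alpha,R,k_-,k_+$.
  \item[(b)] For any $0<k<\alpha$ there is a planar $\bfg$ as above
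    with the following property. For every even $n$, the all-to-all
    network $k_{ij}=k/n$ has a solution with
    $\limsup_{t\to\infty}\|\bfx(t)\|_\sP^2\ge1/8$ for every partition
    into at most $n/2$ groups.
  \end{enumerate}
\end{theorem}

\textbf{Proof :} (a) Write $k(\theta)=k_-+\theta(k_+-k_-)$ and choose
$\theta_i\in[0,1]$ with $k(\theta_i)=k_i$. Let $X$ be the ball of
radius $R$, and set
\[
\bff=\bfg(\bfx)+k(\theta)(R\bfu-\bfx),\qquad
\bfh(\bfx)=\frac\bfx{\max(R,\|\bfx\|)},\qquad
W_{ij}=\frac{k_{ij}}{k_i}
\]
On $X^n$, (\ref{eq:diff}) coincides with (\ref{eq:net}). Since
$\bfx^\top\bff<0$ on the boundary of $X$, (A1) holds, and (A2) holds
with $\lambda=k_--\alpha$. At an element of largest norm, the coupling
term in (\ref{eq:diff}) has no outward component. By dissipativity and
compactness, $\max_i\|\bfx_i\|$ therefore decreases at a rate bounded
away from zero until it reaches $R$.

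(b) In complex notation, take
$g(z)=\left(k\chi(|z|)+\ii\eta\psi(|z|)\right)z$. Here $\chi$ is smooth
and nonincreasing, equal to $1$ on $[0,1]$ and negative on
$[2,\infty)$, while $\psi$ is smooth, equal to $r^2$ on $[0,1]$ and
constant on $[2,\infty)$. The first term has a symmetric Jacobian with
eigenvalues at most $k$, and the second has a Jacobian of norm
$O(\eta)$. So $g$ satisfies the assumptions for small $\eta>0$.

Choose $n/2$ distinct radii $r_j\in[\frac12,1]$. The $n$ functions
$\pm r_je^{\ii\eta r_j^2t}$ have zero sum and form a solution. For any
two of them, the time average of the squared distance is at least
$1/2$. By (\ref{eq:seminorm}), for a partition into $N\le n/2$ groups
the time average of $\|\bfx\|_\sP^2$ is at least
$(n-N)/(4n)\ge1/8$.\ $\Box$

\medskip

For the all-to-all network, $k>\alpha$ is exactly the condition
of~\cite{PhamSlo}. The coupling strength that synchronizes this one
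network completely thus synchronizes every dense network
approximately, in a bounded number of groups. For the Andronov--Hopf
oscillator $\dot z=(1+\ii-|z|^2)z$, the requirement is $k_->1$.
FitzHugh--Nagumo neurons coupled through their voltages alone are
treated in the appendix.

\subsection{Rate models with arbitrary gain}

Let $\sigma:\R\to[0,1]$ be Lipschitz, and consider
\[
\tau\dot x_i=-x_i+\sigma\Big(G\sum_jW_{ij}x_j+\theta_i+s(t)\Big)
\]
Assumptions (A1) and (A2) hold with $X=[0,1]$, $h(x)=x$ on $X$ and
$\lambda=1/\tau$, for every value of the gain $G$. The synchronization
result for rate models in~\cite{PhamSlo} asks for equal row sums,
equal external inputs and weak coupling. Theorems~\ref{th:uniform}
and~\ref{th:ms} apply to any $\bfW$ satisfying (A3), with constants
that depend on $G$ but not on $n$.

\subsection{Assemblies and temporal binding}

These results give a precise form to the suggestion of~\cite{PhamSlo}
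that concurrent synchronization should be common in the nervous
system. Within the present model, approximately synchronized
assemblies need not be built or tuned. They exist in every
sufficiently large network of bounded dilution and, in mean square, in
its random thinnings of large enough fan-in. The constructions of
section~\ref{sec:lower} show how a more dilute network can avoid them,
by giving each element its own combination of a few underlying
rhythms.

The results have limits. The synchronization is approximate, and the
bounds are worst-case counts with constants that we have not
optimized. We have not determined the best dependence on $\eps$ when
$K<\eps^{-4}$. The model also excludes neurons with discontinuous
resets, and the balanced regime in which each of $d$ inputs has weight
of order $1/\sqrt d$, since the total input weight is then unbounded.

\appendix

\section{FitzHugh--Nagumo neurons}

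Consider, with $b,c>0$, currents $I_i$ in a bounded interval and
$k_{ij}\ge0$,
\[
\dot v_i=v_i(a-v_i)(v_i-1)-w_i+I_i+\sum_jk_{ij}(v_j-v_i),\qquad
\dot w_i=bv_i-cw_i
\]
Suppose that $(a^2-a+1)/3<k_-\le k_i\le k_+$, and that $(k_{ij}/k_i)$
has dilution at most $K$. Use the state $\bfx=(v,w/\sqrt b)$, let $X$
be the disc of radius $R$, take the output to be $v/R$ on $X$, and let
$\theta_i$ encode $(k_i,I_i)$.

The derivative of the cubic is at most $(a^2-a+1)/3$. With the input
held fixed, the symmetric part of the Jacobian is therefore diagonal
and uniformly negative definite, which gives (A2).

If $\|\bfx_i\|=R\ge1$ and all $|v_j|\le R$, then
\[
\bfx_i^\top\dot\bfx_i\le-v_i^4+O(1+|v_i|^3)+k_+R|v_i|-cR^2
\le O(R^{4/3})-cR^2
\]
which is negative for all large $R$. This gives (A1), and shows that
every solution enters $X^n$. Theorems~\ref{th:uniform} and~\ref{th:ms}
then apply. For the value $a=6$ used in~\cite{PhamSlo}, the
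requirement is $k_->31/3$.

\end{document}
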